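# CONDITIONAL GROWTH CHARTS UNDER MISSED VISITS

Claude

*Autonomous unpublished manuscript*

A conditional growth chart gives the quantiles of the next measurement as linear functions of the earlier ones. Since visit times are irregular, one growth process must support such a model under many schedules at once. We determine all processes that do. Under mean-square continuity and a mild regularity condition, there are exactly two kinds. Either the process is Gaussian up to some age and, after rescaling, has independent increments from then on, or it is a shifted exponential of a process with independent increments. No stationarity, Markov property or location–scale form is assumed. It follows that a second lag and a quantile-dependent slope never occur together, and that continuous growth paths allow only normal or shifted lognormal charts. With measurement error, only Gaussian processes remain. These restrictions are already forced by charts with at most three prior measurements.

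**1. Introduction.** Conditional growth charts compare a child with other children who have a similar history. The LMS-AR method of Cole [4] does this through a normal autoregression for transformed measurements. Wei and He [18] replaced normality by a linear quantile regression on earlier measurements, with coefficients that depend on the quantile level and on the spacing of the visits. Their global model is meant to serve children whose schedules differ. In the rejoinder [19], they also suggest setting aside a suspicious measurement and screening the next one against the visits before it.

This use raises a question of consistency. A child grows in the same way whether or not an appointment is kept. The chart that applies after a missed visit is therefore obtained from the charts for the full schedule by integrating out the missed measurement. For which growth processes is the result still linear, whichever visits are missed?

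It is known that linearity can be lost. Angrist, Chernozhukov and Fernández-Val [1] and Cox [5] studied the omission of a regressor in quantile regression, and Gao, Liu and Peng [7] note that quantile autoregressions do not iterate linearly. Khan and Tamer [10] showed that a different requirement, stationarity of panel residuals, excludes quantile-dependent slopes. These papers do not classify the processes for which linearity is kept.

The closest classifications known to us begin with a restriction on the errors. Slud [17] proved that a stationary sequence whose linear prediction errors are independent of the finite past is Gaussian, degenerate or Markov of finite order. Liese [13] proved, under mild conditions, that a continuous process which is a first-order autoregression with independent errors on every grid is Gaussian. Plucińska [16] and Bryc and Wesołowski [2] characterized processes with linear regressions and constant or quadratic conditional variances, given both the past and the future. A growth chart conditions on the past alone, and each of its coefficients is an unknown function of the quantile level. The location, spread and shape of the conditional distribution may all change with the history.

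In this paper we solve the problem in that generality. The proof has three steps. We first show that missed visits force a location–scale form, with one scale function for all future ages. We then show that the scale functions of nested schedules have independent ratios. Finally, a scale that depended on an older measurement would make a pair of measurements location–scale in both directions. We prove that a certain parameter of such a pair can take at most two values, and continuity in age rules this possibility out.

Section 2 formulates the problem and Section 3 gives the classification. Section 4 applies it to the global model. Section 5 contains examples on the role of the assumptions, Section 6 discusses scope and limitations, and the proofs are in Section 7.

**2. Coherent charts.** Let $Y_t$ be the measurement at age $t\in I=(t_L,t_U)$. The interval may be arbitrarily short, and all ages below belong to it. A *schedule* is a finite nonempty set $S\subset I$. We write $Y_S=(Y_s)_{s\in S}$, and $S<u$ when $\max S<u$.

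For $S<u$, the *chart* $(S,u)$ is the family of conditional quantiles $Q_\tau(Y_u\mid Y_S)$, $0<\tau<1$. Its *order* is $|S|$. The chart is *linear* if, for every $\tau$,

$$
Q_\tau(Y_u\mid Y_S)=g_\tau(S,u)+\sum_{s\in S}b_{\tau,s}(S,u)\,Y_s\quad\text{a.s.}\tag{2.1}
$$

The coefficients may depend on $\tau$, $S$ and $u$ in any way. We call $Y$ *coherent of order $P$* if all charts of order at most $P$ are linear, and *coherent* if all charts are linear.

ASSUMPTION 1. $EY_t^2<\infty$, and $t\mapsto Y_t$ is continuous in mean square.

ASSUMPTION 2. The quantile function of each $Y_u$, and almost surely each function $\tau\mapsto Q_\tau(Y_u\mid Y_S)$ with $S<u$, is continuous and strictly increasing on $(0,1)$.

Assumption 2 excludes atoms and gaps. It holds when each of these distributions has a density that is positive on an interval and zero outside it. By induction on the latest age, it implies that a nonzero polynomial in $Y_S$ vanishes with probability zero. In particular, all covariance matrices are nonsingular.

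Under these assumptions it is enough to require (2.1) for a dense set of charts of each order. Indeed, (2.1) says that $1\{Y_u\le g+b^\top Y_S\}-\tau$ is orthogonal to every bounded continuous function of $Y_S$. For any square-integrable $A$ and any conditioning,

$$
E\{Q_\tau(A\mid\cdot)^2\}\le EA^2/\min(\tau,1-\tau).\tag{2.2}
$$

Hence the coefficients stay bounded as the ages converge to distinct limits. The orthogonality passes to a subsequential limit because hyperplanes have probability zero. Our formulation thus covers random visit times that are independent of $Y$ and have positive joint densities on the ordered tuples of ages.

We now describe two classes of processes. We call $Y$ *additive* if there are $T\in[t_L,t_U]$ and a positive function $k$ such that

- $(Y_t:t\le T)$ is a Gaussian process, and
- with $L_t=k(t)Y_t$, the increment $L_u-L_t$ is independent of $(Y_s:s\le t)$ whenever $T\le t<u$.

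The choice $T=t_U$ gives the Gaussian processes, and $T=t_L$ means that there is no Gaussian phase.

We call $Y$ *multiplicative* if

$$
Y_t=\mu(t)+\epsilon\exp(L_t),
$$

where $\mu$ is nonrandom, $\epsilon\in\{-1,1\}$ is fixed, and $L_u-L_t$ is independent of $(Y_s:s\le t)$ for all $t<u$.

Both classes are coherent. For an additive process, $Y_u$ is an affine function of $Y_S$ plus an independent error; when $S<T<u$, this is seen by passing through $Y_T$. Its slopes therefore do not depend on $\tau$. For a multiplicative process, with $t=\max S$,

$$
Q_\tau(Y_u\mid Y_S)=\mu(u)+b_\tau(t,u)\{Y_t-\mu(t)\},\tag{2.3}
$$

where $b_\tau(t,u)$ is the quantile of $\exp(L_u-L_t)$ at level $\tau$ if $\epsilon=1$, and at level $1-\tau$ if $\epsilon=-1$.

**3. Classification.** Our main theorem states that there are no other coherent processes.

THEOREM 3.1. *Under Assumptions 1 and 2, $Y$ is coherent if and only if it is additive or multiplicative.*

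Several features that one would like a growth chart to combine are therefore incompatible.

COROLLARY 3.1. *Let $Y$ be coherent and satisfy Assumptions 1 and 2.*

(i) *Suppose that in one chart $(S,u)$, at one level $\tau$, a measurement other than the latest has a nonzero coefficient. Then $Y$ is additive with $T>\max S$. In particular, $Y_S$ is jointly normal and no slope in any chart depends on $\tau$.*

(ii) *If one slope in one chart depends on $\tau$, then every chart has the form (2.3).*

(iii) *If $Y_t$ is normal at one age $t$, then $(Y_s:s\le t)$ is Gaussian.*

(iv) *If the measurements are positive, then $Y$ is Markov.*

(v) *If $Y$ has continuous paths, then either every chart is a normal linear model with constant variance, or every chart has the form (2.3) with $\exp(L_u-L_t)$ lognormal.*

(vi) *If $E(Y_u-Y_t)^2=o(u-t)$ as $u\downarrow t$ for every $t$, as happens when a growth velocity exists in mean square, then $Y$ is Gaussian.*

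In practice only short histories are used. The next theorem shows that this gives no additional freedom once three prior measurements are allowed.

THEOREM 3.2. *Let $3\le P<\infty$. Under Assumptions 1 and 2, $Y$ is coherent of order $P$ if and only if there is an additive or multiplicative process $Y^*$ such that $Y_S$ and $Y^*_S$ have the same distribution whenever $|S|\le P+1$.*

Measurement error destroys mean-square continuity. To allow for it, we replace Assumption 1 by the following.

ASSUMPTION 1\*. $Y_t=Y_t^0+e_t$. The process $Y^0$ is mean-square continuous with positive variances, and its values at distinct ages are not perfectly correlated. The errors have mean zero and positive, continuous variances, and are uncorrelated with one another and with $Y^0$. The law of $(Y_s,Y_u)$ is weakly continuous on $\{s<u\}$.

The errors need not be independent of the true values. For example, their spread may be proportional to size.

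THEOREM 3.3. *Under Assumptions 1\* and 2, $Y$ is coherent if and only if it is Gaussian. For $3\le P<\infty$, it is coherent of order $P$ if and only if every $P+1$ of its values are jointly normal.*

**4. The global model.** Without covariates, the models in [18] have the form

$$
Q_\tau(Y_{t_j}\mid Y_{t_1},\ldots,Y_{t_{j-1}})=g_\tau(t_j)+\sum_{k=1}^p b_{k,\tau}(t_{j-k},t_j)Y_{t_{j-k}},\qquad j>p.\tag{4.1}
$$

In models (2.1) and (7.2) of that paper, $b_{k,\tau}(t,u)$ is affine in the spacing $u-t$ for fixed $t$. In its model (7.1), it is an arbitrary function of the spacing.

Model (4.1) says nothing about charts of order below $p$, so Theorem 3.1 does not apply directly. On the other hand, it requires that only the last $p$ measurements matter. This requirement collapses to $p=1$, even with unrestricted coefficients.

THEOREM 4.1. *Under Assumptions 1 and 2, suppose that for some $p\ge1$ every chart of order at least $p$ is linear and involves only the last $p$ measurements. Then $Y$ is coherent, and every chart involves only the last measurement.*

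COROLLARY 4.1. *Under Assumptions 1 and 2, suppose that (4.1) holds for all schedules and levels. Then $g_\tau\equiv0$, $b_{k,\tau}\equiv0$ for $k\ge2$, and $Y$ is multiplicative with $\mu\equiv0$. The coefficients $b_{1,\tau}$ depend on the ages only through the spacing if and only if $L$ has stationary increments. They cannot all be affine in the spacing.*

**5. Examples.**

5.1. *Continuity in age.* Let $Y_t=E_t/G$, where the $E_t$ are independent standard exponential variables and $G$ is an independent gamma variable with unit scale and shape $\nu>2$. The finite-dimensional laws are multivariate Pareto [15], and

$$
Q_\tau(Y_u\mid Y_S)=\{(1-\tau)^{-1/(\nu+|S|)}-1\}\Big(1+\sum_{s\in S}Y_s\Big).
$$

This process is coherent, yet every lag has a slope that depends on $\tau$. Thus Theorem 3.1 fails without continuity, and its analogue on a finite grid of ages is false. With $Y^0_t=1/G$, the example also shows why Assumption 1\* excludes perfectly correlated true values.

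5.2. *Atoms.* Every function of a two-valued variable is affine. A stationary two-state Markov chain with positive transition rates is therefore coherent. It is mean-square continuous, but it is neither additive nor multiplicative. So Assumption 2 cannot be dropped.

5.3. *Finite order.* Let $(\xi_1,\ldots,\xi_{P+2})$ have density $\{1+\frac12\prod_i\operatorname{sgn}x_i\}\prod_i\varphi(x_i)$, where $\varphi$ is the standard normal density. On $I=(0,1)$, add $\sum_i\xi_if_i(t)$ to an independent Brownian motion, where the $f_i$ are nonzero continuous functions with disjoint supports.

Any $P+1$ ages involve at most $P+1$ of the $\xi_i$, and these are independent normal variables. The process is thus coherent of order $P$. It is not Gaussian, so by Corollary 3.1(iii) it is not coherent. Hence $Y^*$ cannot be replaced by $Y$ in Theorem 3.2.

**6. Further discussion.**

6.1. *Use of fitted charts.* Our results do not prevent a linear quantile model from being correct on one nominal schedule, or from being a good approximation near it. They determine when linearity is exact on all schedules. They also apply to any age-dependent increasing transformation of the measurements for which the assumptions hold. By Corollary 3.1(v), if growth is continuous, then a scale on which all charts are linear is one on which they are normal or shifted lognormal.

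The infant weight fit in Table 2 of [18] has a first-lag coefficient that changes from 0.787 at $\tau=0.03$ to 0.482 at $\tau=0.97$, and a second lag that is significant at several levels. Corollary 3.1(i) excludes this combination. That fit also includes current height, so it is not a formal instance of the corollary. It does suggest checking linearity separately for histories with a skipped visit.

6.2. *Limitations.* Fixed covariates such as parental height are covered by applying the theorems to the conditional law of the process. Covariates that evolve jointly with $Y$ are not covered. We use linearity at all quantile levels, and we give no bound for approximately linear charts. Finally, we do not know whether Theorem 3.2 holds for $P=2$. In that case Lemma 7.2 still shows that every chart of order one is location–scale.

**7. Technical proofs.** Let $Z_t$ be $Y_t$ standardized to mean zero and variance one, and let $\rho_{st}=EZ_sZ_t$. Let $\Pi_S$ be the $L^2$ projection on the affine functions of $Z_S$, and put $R_{u|S}=Z_u-\Pi_SZ_u$. We omit braces in subscripts, and write $\perp$ for independence.

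We use three classical results.

- *Cramér's theorem* [8]: if a sum of independent variables is normal, then each summand is normal or constant.
- *The Darmois–Skitovich theorem* [8]: if two linear forms in finitely many independent nonconstant variables are independent, then every variable with a nonzero coefficient in both forms is normal.
- *Lévy's theorem* [9]: a process with continuous paths and independent increments has normal increments.

We say that the chart $(S,t)$ is *location–scale with scale $\sigma$* if $\sigma$ is an almost surely positive affine function of $Z_S$, $E\sigma=1$, and $R_{t|S}/\sigma\perp Z_S$. The scale is unique, since

$$
E(|R_{t|S}|\mid Z_S)=\sigma\,E|R_{t|S}|.\tag{7.1}
$$

7.1. *Three lemmas.* In this subsection we assume Assumption 2 and either Assumption 1 or Assumption 1\*. The first lemma uses the random-coefficient representation of Koenker and Xiao [11]. It also uses the familiar fact that maximal covariance forces comonotonicity; see Cheung [3] for a closely related characterization.

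LEMMA 7.1. *Let $S<t<u$, and suppose that the charts $(S,t)$, $(S,u)$ and $(S\cup\{t\},u)$ are linear. Let $U$ and $W$ be the conditional distribution functions of $Z_t$ and $Z_u$ given $Z_S$, evaluated at $Z_t$ and $Z_u$. Then $(U,W)\perp Z_S$. If also $E(R_{t|S}R_{u|S})\ne0$, then*

(a) *$(S,t)$ is location–scale;*

(b) *if $(S,u)$ is location–scale too, the two scales coincide.*

PROOF. Put $X=(1,Z_S^\top)^\top$, and write the three conditional quantile functions as

$$
X^\top\alpha(\tau),\qquad X^\top\beta(\tau),\qquad X^\top\gamma(\tau)+d(\tau)Z_t .
$$

Every set of regressor values of probability one contains a basis. Starting from rational $\tau$ and using Assumption 2 at the points of a basis, we may take the coefficients to be continuous and square integrable in $\tau$, with the formulas valid for all $\tau$ outside one null set.

Let $V$ be the conditional distribution function of $Z_u$ given $(Z_S,Z_t)$, evaluated at $Z_u$. Then $X,U,V$ are independent, $U$ and $V$ are uniform, and

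$$
Z_t=X^\top\alpha(U),\qquad Z_u=X^\top B,\qquad B=\gamma(V)+d(V)\alpha(U).
$$

Choose a set $\mathcal X$ of probability one such that, for $x\in\mathcal X$:

- $x^\top\alpha$ and $x^\top\beta$ are strictly increasing;
- $x^\top B$ has quantile function $x^\top\beta$;
- $v\mapsto x^\top\gamma(v)+d(v)y$ is strictly increasing for every $y$ in the open interval $J_x$, the range of $x^\top\alpha$.

The last property holds at first for a dense set of $y$, and extends to $J_x$ by taking convex combinations.

The quadratic polynomial $x^\top\{EBB^\top-\int\beta\beta^\top\}x$ vanishes on $\mathcal X$, so $EBB^\top=\int\beta\beta^\top$. Consequently, for $x,\tilde x\in\mathcal X$, the pair $(x^\top B,\tilde x^\top B)$ has the same marginals and covariance as the comonotone pair $(x^\top\beta(U),\tilde x^\top\beta(U))$.

For a joint distribution function $H$ with marginals $F_1,F_2$, Hoeffding's identity gives the covariance as $\iint(H-F_1F_2)$. Moreover $H\le\min(F_1,F_2)$, with equality for the comonotone pair. Our two pairs therefore have the same law. It follows that $(x^\top\beta)^{-1}(x^\top B)$ is almost surely the same variable for any two $x\in\mathcal X$. Taking a basis from $\mathcal X$, we obtain $B=\beta(W')$ for a function $W'$ of $(U,V)$. Then $Z_u=X^\top\beta(W')$, so $W'=W$, and $(U,W)\perp X$.

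Now fix $x,\tilde x\in\mathcal X$ and define the continuous increasing maps

$$
\phi=(\tilde x^\top\alpha)\circ(x^\top\alpha)^{-1},\qquad \psi=(\tilde x^\top\beta)\circ(x^\top\beta)^{-1}.
$$

The relation $\tilde x^\top B=\psi(x^\top B)$ gives

$$
\psi\{x^\top\gamma(v)+d(v)y\}=\tilde x^\top\gamma(v)+d(v)\phi(y)\tag{7.2}
$$

on a dense subset of $(0,1)\times J_x$. By continuity, the argument of $\psi$ always lies in the closure of its domain. By strict monotonicity in $v$, it lies in the interior. Hence (7.2) holds on all of $(0,1)\times J_x$.

Suppose that $E(R_{t|S}R_{u|S})\neq0$. Then $\int d\ne0$, so $d$ has no zero on some open interval $N$. For $y\in J_x$, let $N_y$ be the open interval $\{x^\top\gamma(v)+d(v)y:v\in N\}$. By (7.2), for each $z\in N_y$, the map $\psi$ is differentiable at $z$ if and only if $\phi$ is differentiable at $y$, and then $\psi'(z)=\phi'(y)$.

A monotone function is differentiable somewhere in $N_y$. So $\phi$ is differentiable at every $y$, and $\psi'\equiv\phi'(y)$ on $N_y$. Since $N_y$ meets $N_{y'}$ for all $y'$ near $y$, the derivative $\phi'$ is locally constant. Thus $\phi$ is affine, with a slope $\kappa(\tilde x)>0$. With $\bar\alpha=\int\alpha$, this means that

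$$
\tilde x^\top\{\alpha(\tau)-\bar\alpha\}=\kappa(\tilde x)\,x^\top\{\alpha(\tau)-\bar\alpha\}.
$$

Keep $x$ fixed. Choosing $\tau$ so that the last factor is nonzero shows that $\kappa$ is linear in $\tilde x$. Hence $R_{t|S}=\kappa(X)\,x^\top\{\alpha(U)-\bar\alpha\}$, which proves (a).

If $(S,u)$ has scale $\sigma$, then, after removing a null set from $\mathcal X$, the map $\psi$ is affine with slope $\sigma(\tilde x)/\sigma(x)$. This slope equals $\kappa(\tilde x)$, which proves (b). □

LEMMA 7.2. (a) *Suppose that all charts of orders $m$ and $m+1$ are linear. For each schedule $S$ of size $m$, there is a single scale $\sigma_S$ such that*

$$
(R_{t|S},R_{u|S})/\sigma_S\perp Z_S\qquad\text{for all }S<t<u.\tag{7.3}
$$

(b) *Suppose that the charts of order $m+2$ are linear as well. Let $S'=S\cup\{s\}$, where $s\notin S$ is any age. Then $\sigma_{S'}/\sigma_S\perp Z_S$ and $E(\sigma_{S'}\mid Z_S)=\sigma_S$.*

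PROOF. Fix $t$ with $S<t$. As $t'\to t$ with $t'\ne t$, the covariance $E(R_{t|S}R_{t'|S})$ has a positive limit. Under Assumption 1, the limit is $ER_{t|S}^2$. Under Assumption 1\*, it is $\operatorname{Var}(Y^0_t-\Pi_SY^0_t)/\operatorname{Var}Y_t$. This is positive because $Y_t^0$ is not constant and every nonconstant affine function of $Y_S$ contains measurement error.

Lemma 7.1(a) now shows that every chart $(S,t)$ is location–scale. By Lemma 7.1(b), its scale is locally constant in $t$, and hence constant on $(\max S,t_U)$. The two ratios in (7.3) are fixed functions of $U$ and $W$, so (a) follows.

For (b), take two ages with $S'<t<u$. Some nontrivial linear combination $F$ of $Z_t$ and $Z_u$ has a projection $\Pi_{S'}F$ in which $Z_s$ has coefficient zero. Then

$$
G=F-\Pi_{S'}F=F-\Pi_SF
$$

is almost surely nonzero. By (a), $G/\sigma_S\perp Z_S$ and $G/\sigma_{S'}\perp Z_{S'}$. Both ratios have absolute mean $E|G|<\infty$. For $0<\nu<1$, conditioning on $Z_S$ gives

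$$
E|G/\sigma_S|^\nu=E\{(\sigma_{S'}/\sigma_S)^\nu\mid Z_S\}\;E|G/\sigma_{S'}|^\nu .
$$

Thus the conditional two-sided Laplace transform of $\log(\sigma_{S'}/\sigma_S)$ is finite and nonrandom on an interval. Such a transform determines the distribution, so $\sigma_{S'}/\sigma_S\perp Z_S$. Both scales have mean one, so their ratio has mean one, and the last assertion follows. □

The third lemma concerns pairs that are location–scale in both directions. Gamma and Dirichlet pairs are classical examples [6, 14]. We do not need to identify the laws. The proof uses tilted conditional moments, in the manner of Laha and Lukacs [12].

LEMMA 7.3. *Fix the law of a standardized variable $Y$ and a number $b$ with $1+bY>0$ a.s. Call $\theta$ admissible if $\theta=a/\rho$ for some number $a$ and some coupling of $Y$ with a standardized atomless variable $X$ such that $\rho=EXY$ satisfies $0<|\rho|<1$, $1+aX>0$ a.s., and*

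$$
\frac{Y-\rho X}{1+aX}\perp X,\qquad \frac{X-\rho Y}{1+bY}\perp Y.\tag{7.4}
$$

*Then at most two numbers are admissible.*

PROOF. For real $\omega$, let $\chi_\omega(y)=|1+by|^{i\omega}$ if $b\ne0$, and $\chi_\omega(y)=e^{i\omega y}$ if $b=0$. For small $\omega$, define

$$
m_j=\frac{E\{Y^j\chi_\omega(Y)\}}{E\chi_\omega(Y)}\quad(j=1,2),\qquad M=\frac{m_1(m_1+bm_2)}{1+bm_1}.
$$

These quantities depend only on $\omega$, $b$ and the law of $Y$.

Let $\theta=a/\rho$ be admissible. By the second relation in (7.4), $X/\rho=Y+(1+bY)\xi$ with $\xi\perp Y$. Hence $\chi_\omega(X/\rho)=\chi_\omega(Y)\chi_\omega(\xi)$. All three terms are defined almost surely, because $X$ is atomless. For small $\omega$, put

$$
\tilde E(\cdot)=E\{\cdot\ \chi_\omega(X/\rho)\}/E\chi_\omega(X/\rho).
$$

The factorization of the weight gives $\tilde EY^j=m_j$ and, with $n=\tilde E\xi$,

$$
\tilde EX=\rho\{m_1+(1+bm_1)n\},\qquad \tilde E(XY)=\rho\{m_2+(m_1+bm_2)n\}.\tag{7.5}
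$$

The weight is also a function of $X$. The first relation in (7.4) therefore gives

$$
\tilde EY=\rho\tilde EX,\qquad \tilde E(XY)=\rho\tilde EX^2,\qquad \tilde E(Y-\rho X)^2=\frac{1-\rho^2}{1+a^2}\,\tilde E(1+aX)^2.\tag{7.6}
$$

From (7.5) and the first two equations in (7.6),

$$
\tilde EX=\frac{m_1}{\rho},\qquad n=\frac{(\rho^{-2}-1)m_1}{1+bm_1},\qquad \tilde EX^2=m_2+(\rho^{-2}-1)M.
$$

It follows that

$$
\tilde E(Y-\rho X)^2=(1-\rho^2)(m_2-M),\qquad \tilde E(1+aX)^2=1+2\theta m_1+a^2(m_2-M)+\theta^2M.
$$

On substitution in the last equation of (7.6), the terms in $a^2$ cancel, leaving

$$
M\theta^2+2m_1\theta+1+M-m_2=0.\tag{7.7}
$$

Three distinct admissible numbers would all solve (7.7) for all small $\omega$. This would force $m_1=0$, that is, $E\{Y\chi_\omega(Y)\}=0$, near $\omega=0$.

If $b=0$, differentiation at zero gives $EY^2=0$, a contradiction. If $b\neq0$, consider $f(z)=E\{Y(1+bY)^z\}$. This function is continuous on $0\le\operatorname{Re}z\le1$, analytic inside, and zero on a boundary segment. By Schwarz reflection it vanishes identically. But $f(1)=b\neq0$. □

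7.2. *Proof of Theorem 3.1.* Sufficiency was shown in Section 2. For necessity, we assume only that $Y$ is coherent of order $P$, where $3\le P\le\infty$, so that the argument also serves for Theorem 3.2.

*Step 1: the scale functions.* Lemma 7.2 supplies $\sigma_S$ for $|S|<P$. Write $\sigma_t=1+h(t)Z_t$. Repeated use of Lemma 7.2(b) gives

$$
E\sigma_S=1,\qquad E(\sigma_SZ_s)=h(s)\quad(s\in S),\tag{7.8}
$$

and these equations determine $\sigma_S$. By (7.1), $h(s)=E(|R_{u|s}|Z_s)/E|R_{u|s}|$ for any $u>s$, so $h$ is continuous.

For $s<t$, (7.8) gives

$$
\sigma_{st}-\sigma_t=\frac{h(s)-\rho_{st}h(t)}{1-\rho_{st}^2}\,(Z_s-\rho_{st}Z_t).
$$

Since $\sigma_{st}/\sigma_t\perp Z_t$ and $R_{t|s}/\sigma_s\perp Z_s$, we conclude that

$$
h(s)\ne\rho_{st}h(t)\ \Longrightarrow\ (Z_s,Z_t)\text{ satisfies (7.4) with }a=h(s),\ b=h(t).\tag{7.9}
$$

Fix $t$, and let $(s_0,t]$ be the largest interval ending at $t$ on which $\rho_{st}>0$. By (7.9) and Lemma 7.3, the function $s\mapsto h(s)/\rho_{st}$ takes at most three values there, namely $h(t)$ and the admissible numbers. It is continuous, so it equals $h(t)$ throughout.

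Every age has a neighborhood in which all correlations are positive. Hence the sign of $h$, with values in $\{-1,0,1\}$, is locally constant, and therefore constant. If it is nonzero, then $s_0=t_L$, since otherwise $h(s_0)=\rho_{s_0t}h(t)=0$. In all cases,

$$
h(s)=\rho_{st}h(t)\qquad\text{for all }s<t.\tag{7.10}
$$

*Step 2: $h$ has no zero.* Let $|S|<P$ and $t=\max S<u$. By (7.10), both $\sigma_t$ and $\sigma_u$ have mean one and covariance $h(s)$ with each $Z_s$, $s\in S$. Hence $\sigma_S=\sigma_t=\Pi_S\sigma_u$, and

$$
\sigma_u/\sigma_t=1+h(u)R_{u|S}/\sigma_S\perp Z_S.\tag{7.11}
$$

Also $Y_t=\mu(t)+c(t)\sigma_t$ for a nonrandom $\mu$, where $c(t)=(\operatorname{Var}Y_t)^{1/2}/h(t)$ has constant sign. When $P=\infty$, (7.11) shows that $Y$ is multiplicative, with $L_t=\log|c(t)\sigma_t|$.

*Step 3: $h\equiv0$.* Now $\sigma_S=1$, so

$$
R_{u|S}\perp Z_S\qquad(S<u,\ |S|<P).\tag{7.12}
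$$

For $s<t<u$, the variables $Z_s$, $R_{t|s}$ and $R_{u|st}$ are independent. So are the two linear forms

$$
Z_t=\rho_{st}Z_s+R_{t|s},\qquad R_{u|t}=c(1-\rho_{st}^2)Z_s-c\rho_{st}R_{t|s}+R_{u|st},
$$

where $c=(\rho_{su}-\rho_{st}\rho_{tu})/(1-\rho_{st}^2)$. By the Darmois–Skitovich theorem,

$$
\rho_{st}(\rho_{su}-\rho_{st}\rho_{tu})\ne0\ \Longrightarrow\ Z_s\text{ and }Z_t\text{ are normal}.\tag{7.13}
$$

Suppose that $Z_s$ is not normal. Then $\rho_{st}>0$ for all $t>s$. Otherwise, let $u$ be the first zero. Then (7.13) gives $\rho_{tu}=0$ for all $t\in(s,u)$, which is impossible for $t$ near $u$. By Cramér's theorem, no $Z_t$ with $t>s$ is normal. Normality is preserved under mean-square limits, so the ages at which $Z_t$ is not normal form an interval $(T,t_U)$, possibly empty.

Let $s<u$ and $T<u$. On $(\max(s,T),u]$, the continuous function $t\mapsto\rho_{st}\rho_{tu}$ takes only the values $0$ and $\rho_{su}$, by (7.13). It equals $\rho_{su}$ at $t=u$, so it is constant. Using continuity at $t=T$, we obtain

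$$
\rho_{su}=\rho_{st}\rho_{tu}\qquad(s<t<u,\ t\ge T).\tag{7.14}
$$

The correlations between ages exceeding $T$ are positive. By (7.14) and continuity, this extends to the age $T$ when $T\in I$. Therefore $\rho_{tu}=k_0(t)/k_0(u)$ for $T\le t<u$, with $k_0$ positive and continuous. If $t=\max S\ge T$, then (7.14) gives

$$
k_0(u)R_{u|S}=k_0(u)Z_u-k_0(t)Z_t .
$$

When $P=\infty$, (7.12) now gives the independent increments required of an additive process, with $k(t)=k_0(t)/(\operatorname{Var}Y_t)^{1/2}$.

Finally, take a schedule of at most $P$ ages, none exceeding $T$. By (7.12), its successive prediction errors are independent. Each is an independent summand of a normal variable, and so is normal by Cramér's theorem. The measurements on the schedule are thus jointly normal. When $P=\infty$, this completes the proof that $Y$ is additive. □

7.3. *Proof of Corollary 3.1.* Multiplicative charts, and additive charts with $\max S\ge T$, involve only the last measurement. Additive charts have slopes that do not depend on $\tau$. This proves (i) and (ii).

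A multiplicative process is bounded on one side at every age. So in (iii) the process is additive, and $t\le T$ by the construction of $T$. In (iv) there can be no Gaussian phase.

For (v), suppose first that $Y$ is additive. The function $k$ is continuous, so Lévy's theorem shows that the increments after $T$ are normal. All prediction errors are then normal. If $Y$ is multiplicative, then $\sigma_t=1+h(t)Z_t$ is a continuous nonnegative martingale by (7.11). Such a martingale is absorbed at zero. Since it is almost surely positive at each fixed age, it almost surely never vanishes. Lévy's theorem then applies to $\log\sigma_t$.

For (vi), suppose that $Y$ is not Gaussian. On some interval we then have $\rho_{tu}=k_0(t)/k_0(u)$ for $t<u$, with $k_0$ positive and continuous; in the multiplicative case, $k_0=|h|$. Now

$$
1-\rho_{tu}^2\le E(Y_u-Y_t)^2/\operatorname{Var}Y_u=o(u-t).
$$

So $k_0$ has right derivative zero everywhere on that interval, and is constant. This gives $\rho_{tu}=1$, contrary to Assumption 2. □

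7.4. *Proof of Theorem 3.2.* Sufficiency is immediate. For necessity, we first extend (7.11) and (7.12) to $|S|=P$. Let $t=\max S<u$ and $S_0=S\setminus\{t\}$.

Suppose that $h$ has no zero, and let $s=\max S_0$. By (7.3), $(\sigma_t/\sigma_s,\sigma_u/\sigma_s)\perp Z_{S_0}$, and hence $(\sigma_t/\sigma_s,\sigma_u/\sigma_t)\perp Z_{S_0}$. The two components of the last pair are independent, by (7.11) for the schedule $\{s,t\}$. Thus $\sigma_u/\sigma_t\perp Z_S$.

Suppose that $h\equiv0$, and put $R=R_{t|S_0}$ and $G=R_{u|S}$. Since $G$ is a linear combination of $R_{t|S_0}$ and $R_{u|S_0}$, (7.3) gives $(R,G)\perp Z_{S_0}$. The conditional quantiles of $G$ given $Z_S$ are thus functions of $R$ alone. They are also affine in $(Z_{S_0},R)$, so they have the form $c(\tau)+d(\tau)R$. Here $\int d=0$, because $E(GR)=0$. We must show that $d\equiv0$.

If $t\le T$, then $R$ is normal and so is unbounded in both directions. Monotonicity in $\tau$ forces $d$ to be constant, and hence zero.

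If $t>T$, then $G=R_{u|t}\perp Z_t$ by (7.14) and (7.12). Let $\pi(R)=E(G^2\mid Z_S)-EG^2$. This is a polynomial of degree at most two, in which $R^2$ has coefficient $\int d^2$. We have

$$
0=E\{(G^2-EG^2)e^{i\omega Z_t}\}=E\{\pi(R)e^{i\omega R}\}\,E\exp(i\omega\Pi_{S_0}Z_t),
$$

so $E\{\pi(R)e^{i\omega R}\}=0$ near $\omega=0$. If $\int d^2>0$, this is a second-order linear differential equation with constant coefficients for the characteristic function of $R$. That function is then smooth at zero, so $R$ has all moments. Differentiation gives $E\{\pi(R)R^j\}=0$ for all $j\ge0$, and hence $\pi(R)=0$ almost surely. This contradicts Assumption 2. Therefore $d\equiv0$.

It remains to construct $Y^*$. In the multiplicative case, and in the additive case with $T=t_L$, let $L^*$ have independent increments, with the same marginal and increment laws as $L$. In the remaining additive cases, let $Y^*$ be Gaussian up to $T$ with the mean and covariance of $Y$, and continue it with independent increments distributed as those of $L$. The independence already proved gives the required convolution identities, so $Y^*$ exists by Kolmogorov's extension theorem. It has the same marginals and covariances as $Y$.

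On any $P+1$ ages, the two processes are generated by the same formulas from independent variables. These variables have the same laws by construction, except possibly for an error $R_{u|S}$ with $S<T<u$. In that case $Z_u=\Pi_SZ_u+R_{u|S}$ is an independent sum whose first term is normal or constant. Division of characteristic functions determines the law of $R_{u|S}$, so it too is the same for both processes. □

7.5. *Proof of Theorem 3.3.* Only necessity needs proof. Let

$$
r(s,t)=\operatorname{Cov}(Y^0_s,Y^0_t)/(\operatorname{Var}Y_s\operatorname{Var}Y_t)^{1/2}.
$$

Then $r$ is continuous, $\rho_{st}=r(s,t)$ for $s\ne t$, and $0<r(t,t)<1$.

The derivations of (7.8) and (7.9) are unchanged. The function $h$ is again continuous, because weak convergence of pairs with constant second moments implies uniform integrability of their squares.

Suppose that $h(t_0)\ne0$. Since $r(t_0,t_0)<1$, there is an interval $J$ around $t_0$ such that $h(s)\neq0$, $r(s,t)>0$ and $h(s)\ne r(s,t)h(t)$ for all $s,t\in J$. By (7.9), every pair of distinct ages in $J$ satisfies (7.4), a condition that is symmetric in the two ages.

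For fixed $t\in J$, Lemma 7.3 shows that $h(s)/r(s,t)$ takes at most two values on $J\setminus\{t\}$. By continuity it is constant on $J$. Applying this also with $s$ and $t$ exchanged, we obtain

$$
h(s)r(t,t)=h(t)r(s,t),\qquad h(t)r(s,s)=h(s)r(s,t).
$$

Multiplication gives $r(s,t)^2=r(s,s)r(t,t)$, which Assumption 1\* excludes. Hence $h\equiv0$, and (7.12) and (7.13) hold.

As $s\uparrow t$ and $u\downarrow t$, the expression in (7.13) tends to $r(t,t)^2\{1-r(t,t)\}>0$. Every $Z_t$ is therefore normal. The last paragraph of Section 7.2 gives joint normality on schedules of at most $P$ ages. For finite $P$, the case $t\le T$ in Section 7.4 extends (7.12) to $|S|=P$, and Cramér's theorem gives joint normality on $P+1$ ages. □

7.6. *Proof of Theorem 4.1.* For a schedule $C$ and ages outside it, put $K_C(s,u)=E(R_{s|C}R_{u|C})$. Let $(\mathrm M_p)$ be the statement that $K_C(s,u)=0$ whenever $|C|=p$, $s<\min C$ and $C<u$. Integrating the hypothesis over $\tau$ gives $(\mathrm M_p)$. We show that $(\mathrm M_p)$ implies $(\mathrm M_{p-1})$ when $p\ge2$.

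Let $|C|=p-1$, $s<c=\min C$ and $C<u$, and suppose that $K_C(s,u)\ne0$. For $s\le a<b<c$, applying $(\mathrm M_p)$ to $C\cup\{b\}$ gives

$$
K_C(a,u)=K_C(a,b)\lambda(b),\qquad \lambda(b)=K_C(b,u)/K_C(b,b).
$$

Taking $a=s$ shows that $\lambda$ has no zero on $(s,c)$. For $s<t<t'<c$, we then have

$$
\begin{aligned}
\lambda(t')K_{C\cup\{t\}}(s,t')&=\lambda(t')\Big\{K_C(s,t')-\frac{K_C(s,t)K_C(t,t')}{K_C(t,t)}\Big\}\\
&=K_C(s,u)-K_C(s,t)\lambda(t)=0 .
\end{aligned}
$$

Choose a set $D$ of $p-1$ ages in $(t,c)$. By the last display, the projection $\Pi_{C\cup D\cup\{t\}}Z_s$ equals $\Pi_{C\cup\{t\}}Z_s$. By $(\mathrm M_p)$, it also equals $\Pi_{D\cup\{t\}}Z_s$. The measurements are linearly independent, so the projection is $\rho_{st}Z_t$.

Thus $Z_s-\rho_{st}Z_t=R_{s|C\cup\{t\}}$. This variable is orthogonal to $Z_C$ and, by $(\mathrm M_p)$, to $Z_u$. Letting $t\uparrow c$ shows that $R_{s|C}=Z_s-\rho_{sc}Z_c$ and that it is orthogonal to $Z_u$, a contradiction.

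By induction $(\mathrm M_1)$ holds, that is, $\rho_{su}=\rho_{st}\rho_{tu}$ for all $s<t<u$.

Lemma 7.2 supplies $\sigma_S$ for $|S|\ge p$. By its part (b), applied through the union of two schedules, the number $h(s)=E(\sigma_SZ_s)$ is the same for all such $S$ containing $s$. The scale $\sigma_S$ is proportional to a conditional interquartile range, so it involves only the last $p$ measurements.

Given $s<t$, choose a schedule $S$ of $p+1$ ages whose first two are $s$ and $t$. By $(\mathrm M_1)$, $Z_s-\rho_{st}Z_t$ is orthogonal to the last $p$ measurements, and hence to $\sigma_S$. So $h(s)=\rho_{st}h(t)$.

For any $S$ with $|S|\ge p$ and $t=\max S<u$, it follows that $\sigma_S=1+h(t)Z_t$ and $R_{u|S}=Z_u-\rho_{tu}Z_t$. Therefore

$$
\frac{Z_u-\rho_{tu}Z_t}{1+h(t)Z_t}\perp Z_S .
$$

The same holds for a shorter schedule, since it can be enlarged by adding earlier ages. Every chart is thus linear in the last measurement alone. □

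7.7. *Proof of Corollary 4.1.* By Theorem 4.1, $b_{k,\tau}\equiv0$ for $k\ge2$, and

$$
Q_\tau(Y_u-Y_t\mid Y_t)=g_\tau(u)+\{b_{1,\tau}(t,u)-1\}Y_t .
$$

By (2.2), this tends to zero in $L^2$ as $t\uparrow u$. Its variance gives $b_{1,\tau}(t,u)\to1$, and its mean then gives $g_\tau(u)=0$. By Assumption 2, the slope must now depend on $\tau$, so $Y$ is multiplicative. Comparison with (2.3) gives $\mu(u)=b_{1,\tau}(t,u)\mu(t)$ for all $\tau$, whence $\mu\equiv0$. The assertion about stationary increments follows from the description of $b_\tau$ after (2.3).

Finally, suppose that $b_{1,\tau}(t,u)=a_\tau(t)+c_\tau(t)(u-t)$. Letting $u\downarrow t$ and using (2.2) gives $a_\tau(t)=1$. Hence

$$
E(Y_u-Y_t)^2=(u-t)^2\,EY_t^2\int_0^1c_\tau(t)^2\,d\tau ,
$$

where the integral is finite. By Corollary 3.1(vi), $Y$ is Gaussian, which is impossible for a multiplicative process. □

## REFERENCES

[1] ANGRIST, J., CHERNOZHUKOV, V. and FERNÁNDEZ-VAL, I. (2006). Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica* **74** 539–563.

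[2] BRYC, W. and WESOŁOWSKI, J. (2005). Conditional moments of $q$-Meixner processes. *Probab. Theory Related Fields* **131** 415–441.

[3] CHEUNG, K. C. (2010). Characterizing a comonotonic random vector by the distribution of the sum of its components. *Insurance Math. Econom.* **47** 130–136.

[4] COLE, T. J. (1994). Growth charts for both cross-sectional and longitudinal data. *Statistics in Medicine* **13** 2477–2492.

[5] COX, D. R. (2007). On a generalization of a result of W. G. Cochran. *Biometrika* **94** 755–759.

[6] DARROCH, J. N. and RATCLIFF, D. (1971). A characterization of the Dirichlet distribution. *J. Amer. Statist. Assoc.* **66** 641–643.

[7] GAO, J., LIU, F. and PENG, B. (2026). Time-varying quantile VAR models: Estimation and inference. arXiv:2610.36634.

[8] KAGAN, A. M., LINNIK, YU. V. and RAO, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley, New York.

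[9] KALLENBERG, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

[10] KHAN, S. and TAMER, E. (2026). Stationary errors and quantile regression in short panels. arXiv:2608.08750.

[11] KOENKER, R. and XIAO, Z. (2006). Quantile autoregression. *J. Amer. Statist. Assoc.* **101** 980–990.

[12] LAHA, R. G. and LUKACS, E. (1960). On a problem connected with quadratic regression. *Biometrika* **47** 335–343.

[13] LIESE, F. (1992). Every continuous first order autoregressive stochastic process is a Gaussian process. *Kybernetika* **28** 227–233.

[14] LUKACS, E. (1955). A characterization of the gamma distribution. *Ann. Math. Statist.* **26** 319–324.

[15] MARDIA, K. V. (1962). Multivariate Pareto distributions. *Ann. Math. Statist.* **33** 1008–1015.

[16] PLUCIŃSKA, A. (1983). On a stochastic process determined by the conditional expectation and the conditional variance. *Stochastics* **10** 115–129.

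[17] SLUD, E. V. (1982). A characterization problem in stationary time series. *Ann. Statist.* **10** 630–633.

[18] WEI, Y. and HE, X. (2006). Conditional growth charts. *Ann. Statist.* **34** 2069–2097.

[19] WEI, Y. and HE, X. (2006). Rejoinder: Conditional growth charts. *Ann. Statist.* **34** 2126–2131.
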